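# Slow and False Convergence of Third-Order Methods with Approximation of Inverse Operator on Open Sets of Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Shakhno and Yarmola proved that a two-step method with Schulz approximation of the inverse operator converges cubically if the initial point and the initial operator are both accurate. We ask whether convergence of the iterates alone guarantees this order, as it does when inverses are computed exactly. It does not, even for almost all initial data. For arbitrarily large $\nu$, we construct a system of two polynomial equations and an open set of initial pairs from which the method approaches a regular solution with error of exact order $k^{-1/\nu}$. For a second system, it converges from an open set to a point that has the identity as its Jacobian and is not a solution. Both effects also occur on a disc of starting points with the exact initial inverse. The results concern exact arithmetic, and the polynomials have large degree. A condition on the residual, with a sharp constant, excludes both effects.

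**Keywords:** nonlinear equation; approximation of inverse operator; Ulm-type method; order of convergence; false convergence

**MSC:** 65H10; 65J15; 37N30

## 1. Introduction

Let $F$ be a differentiable operator between Banach spaces $X$ and $Y$, and let $E$ denote the identity. A solution $p$ of

$$F(x)=0 \tag{1}$$

can be approximated by the two-step Newton method

$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=y_k-F'(x_k)^{-1}F(y_k),\quad k\ge0. \tag{2}$$

Call a point $\bar x$ *regular* if $F'(\bar x)$ is invertible and $F'$ is Lipschitz continuous near $\bar x$. If both sequences in Equation (2) tend to a regular point, then this point is a solution and the order is at least three, whatever the starting point was.

Ulm [1] replaced inversion by a Schulz iteration that runs together with the main one. His method was studied further in [2–4]. The corresponding versions of Equation (2) are

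$$\begin{aligned}
y_k&=x_k-A_kF(x_k),\\
x_{k+1}&=y_k-A_kF(y_k),\\
A_{k+1}&=\sum_{i=0}^{s-1}\bigl(E-A_kF'(x_{k+1})\bigr)^iA_k,\quad k\ge0,
\end{aligned} \tag{3}$$

where $s\ge3$ is fixed. The case $s=3$ is due to Ezquerro and Hernández [5]. The case $s=4$ amounts to two Schulz steps and is the method of Argyros, Shakhno and Yarmola [6]. These two methods are identified in [6], but they differ, and we treat both.

Put $r_k=\max\{\|x_k-p\|,\|A_k-F'(p)^{-1}\|\}$. Theorem 1 of [6] gives cubic convergence of $r_k$ to zero when $F''$ is bounded near $p$ and $r_0$ is small. The theorems of [1–5] also require an accurate $A_0$. A natural improvement would replace this requirement by convergence of the iterates, as for Equation (2), at least after discarding a null set of initial pairs.

We show that this improvement is impossible, even for polynomial systems in the plane and even when $A_0=F'(x_0)^{-1}$. On an open set of initial data, accuracy $\varepsilon$ at a regular solution can cost of order $\varepsilon^{-\nu}$ iterations instead of $\log\log(1/\varepsilon)$. The limit can also fail to be a solution. We know of no earlier open set of either kind for an Ulm-type method.

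The closest earlier examples concern line-search methods. Mascarenhas [7] made Newton iterates converge to a nonstationary point, Dai [8] gave a polynomial on which BFGS fails, and Liu, Li and Wen [9] showed that BFGS can have Q-order one. From [7,8] we borrow the idea of prescribing an orbit and then interpolating a function. To obtain an open set, we make the orbit attracting by using derivatives of $F$ as feedback gains. Feedback stabilization of cycles and periodic output feedback are known from control theory [10,11]; we prove directly what we need. This gives a family of attracting cycles that shrink to a point. A slowly varying function of $A_k$ then carries the iterates along the family.

Section 2 contains the construction and a condition that restores the cubic order. Section 3 treats large scale systems, the stopping rule and the sharpness of that condition.

## 2. Slow and False Convergence for the Method in Equation (3)

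Norms in $\mathbb R^2$ are Euclidean. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Theorem 1.** *Let $s\ge3$, $p=(0,0)$ and $\bar x=(\alpha,0)$, where $\alpha\in\{0,1\}$. There are arbitrarily large integers $\nu$ for which a polynomial map $F:\mathbb R^2\to\mathbb R^2$ and a nonempty open set $\Omega\subset\mathbb R^2\times\mathbb R^{2\times2}$ exist such that:*

*(1) $F(p)=0$, $F(\bar x)=\bar x$ and $F'(p)=F'(\bar x)=E$.*

*(2) For every $(x_0,A_0)\in\Omega$, the sequences generated by Equation (3) satisfy*

$$\|x_k-\bar x\|\asymp\|y_k-\bar x\|\asymp k^{-1/\nu},\qquad \|A_k\|\asymp k^{1/2+2/\nu}. \tag{4}$$

*(3) The set $\Omega$ contains $(x_0,F'(x_0)^{-1})$ for all $x_0$ in some open disc.*

*(4) Every $C^\infty$ map with the same Taylor polynomial of degree $2\nu$ at $\bar x$ as $F$ also satisfies Equation (4) on a nonempty open set of initial pairs.*

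Thus $\alpha=0$ gives slow convergence to a regular solution, and $\alpha=1$ gives convergence to a regular point that is not a solution.

**Proof.** Points of the plane are written $(u,v)$, and $e_1,e_2$ is the standard basis.

*Step 1. A conserved quantity.* For a matrix $A$ with $A_{12}\ne0$, put

$$\tau(A)=\frac{A_{22}-A_{11}}{2A_{12}}.$$

Let $A^+$ be the update of $A$ in Equation (3) with an invertible Jacobian $J$. Then $A^+J=E-(E-AJ)^s$. By the Cayley–Hamilton theorem,

$$A^+=hA+qJ^{-1}, \tag{5}$$

where $h$ and $q$ are polynomials in the trace and determinant of $AJ$. If $J$ is lower triangular with diagonal $(1,1+\gamma)$ and $h\ne0$, it follows that

$$\tau(A^+)-\tau(A)=-\frac{q\gamma}{2(1+\gamma)A^+_{12}}. \tag{6}$$

We first study the model maps $G(u,v)=(u,v+\psi(u))$, for which $\gamma=0$. By Equation (5), the method for $G$ preserves the five-dimensional space $\mathcal S$ of pairs $(x,A)$ with $A_{11}=A_{22}$.

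*Step 2. Cycles of the model.* Put

$$\omega=\frac{2\pi}{s+1},\qquad a=1-\cos\omega,\qquad b=\sin\omega,\qquad \beta_k=(-1)^kb.$$

Let $R_k$ be the rotation through $(-1)^k\omega$. In Steps 2 and 3 we take

$$A_k=E-R_k=\begin{pmatrix}a&\beta_k\\-\beta_k&a\end{pmatrix}.$$

Since $R_k^s=R_k^{-1}=R_{k+1}$, these matrices obey the update with $J=E$. Here $h=-1$ and $q=2a$.

Write $x_k=(u_{2k},v_{2k})$ and $y_k=(u_{2k+1},v_{2k+1})$. Prescribe $u_j=\alpha+t\xi_j$, where $t>0$ is a parameter and the $\xi_j$ are real. Choose any $v_0$. With $k=\lfloor j/2\rfloor$, define

$$n_j=\frac{(1-a)u_j-u_{j+1}}{\beta_k},\qquad v_{j+1}=v_j+\frac{a(u_j+u_{j+1})}{\beta_k},\qquad f_j=(u_j,n_j). \tag{7}$$

The identity $b^2=a(2-a)$ gives $(u_{j+1},v_{j+1})=(u_j,v_j)-A_kf_j$. Hence we have an orbit of the method for $G$, provided that

$$\psi(u_j)=\varphi_j:=n_j-v_j,\qquad \psi'(u_{2k})=0. \tag{8}$$

Summing the increments of $v_j$, we see that the orbit closes after $N$ iterations if

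$$N\text{ is even},\qquad \xi_{2N}=\xi_0,\qquad \sum_{k=0}^{N-1}(-1)^k\xi_{2k+1}=0. \tag{9}$$

We shall take $\xi_0,\dots,\xi_{2N-1}$ distinct and nonzero. We may then also prescribe

$$\psi'(u_{2k+1})=\kappa_k,\qquad \psi''(u_{2k+2})=\lambda_k,\qquad \psi''(u_{2k+1})=0 \tag{10}$$

without changing the orbit. We call $\kappa_k$ and $\lambda_k$ the gains.

*Step 3. Making the cycles attracting.* We claim that $N$, the real numbers $\xi_j$, and gains in the field $\mathbb R(t)$ of rational functions can be chosen so that the return map on $\mathcal S$ has zero derivative at the cycle. All linear algebra in this step is over $\mathbb R(t)$.

With $K=e_2e_1^T$, the linearization of Equation (3) is

$$\begin{aligned}
\delta y_k&=R_k\delta x_k-\delta A_kf_{2k},\\
\delta x_{k+1}&=R_k\delta y_k-\delta A_kf_{2k+1}-w_kA_ke_2,\\
\delta A_{k+1}&=\sum_{i=0}^{s-1}R_k^i(\delta A_k+\varepsilon_kA_kK)R_k^{s-1-i}-\varepsilon_kA_{k+1}K,
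\end{aligned} \tag{11}$$

where $w_k=\kappa_k\delta u_{2k+1}$ and $\varepsilon_k=\lambda_k\delta u_{2k+2}$. These equations do not involve $v_0$.

Identify multiples of rotations with complex numbers, and put $P=K+K^T$. Then $K=(\mathrm i+P)/2$. The operator $Z\mapsto\sum_iR_k^iZR_k^{s-1-i}$ multiplies a complex number by $sR_k^{-2}$. It multiplies a complex multiple of $P$ by $\sin s\omega/\sin\omega=-1$. Write

$$\delta A_k=-R_k(\mu_k/\beta_k+\mathrm i\eta_k)+\theta_kP.$$

Then $(\delta A_k)_{12}=\mu_k+\eta_k\cos\omega+\theta_k$, and the last line of Equation (11) becomes

$$\mu_{k+1}=-s\mu_k+\tfrac{s+1}{2}b^2\varepsilon_k,\qquad \eta_{k+1}=s\eta_k+\tfrac{s-1}{2}a\varepsilon_k,\qquad \theta_{k+1}=-\theta_k-a\varepsilon_k. \tag{12}$$

The three multipliers are distinct, and the three coefficients of $\varepsilon_k$ are nonzero.

Suppose that a finite piece of the orbit has been chosen, and that a nonzero variation $(\delta x_k,\delta A_k)$ is given at its end. We extend the orbit in three stages so that this variation becomes zero. Unspecified gains are zero, and each new $\xi_j$ avoids zero and all earlier values.

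(a) *We make $\delta u_{2l+1}\ne0$ for some $l\ge k$.* Suppose first that $\delta A_k=0$. Then $\delta y_k\ne0$. If its first coordinate vanishes, then $\delta u_{2k+2}\ne0$, and $\lambda_k=1$ produces $\delta A_{k+1}\ne0$. So we may assume $\delta A_k\ne0$.

Suppose that $(\delta A_l)_{12}\ne0$ for some $l\in\{k,k+1,k+2\}$. By Equations (7) and (11), $\delta u_{2l+1}$ is a nonconstant affine function of $\xi_{2l+1}$, so we can make it nonzero.

Otherwise Equation (12) gives $\mu_k=\theta_k=0$, $\eta_k\ne0$ and $\cos\omega=0$. Then $s=3$, $a=b=1$ and $\delta A_l=\beta_l\eta_lE$. The coefficient of $u_{2k+2}$ in $\delta u_{2k+3}$ is now

$$-\beta_{k+1}(\eta_k+\eta_{k+1})=-4\beta_{k+1}\eta_k\ne0,$$

so a suitable $\xi_{2k+2}$ works.

(b) *We make $\delta A$ zero.* Relabel so that $\delta u_{2k+1}\ne0$. By Equation (12) and the Vandermonde determinant, some $\varepsilon_k,\varepsilon_{k+1},\varepsilon_{k+2}$ give $\delta A_{k+3}=0$. Fix these values and the points of the orbit needed for these iterations.

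Since $\delta u_{2k+1}\ne0$, the gain $\kappa_k$ can give $w_k$ any value. As $R_{k+1}A_k=-A_{k+1}$, the coefficients of $w_k$ in $\delta u_{2k+2}$ and $\delta u_{2k+3}$ are $-\beta_k$ and $\beta_{k+1}$. Choose $w_k$ so that both variations are nonzero, and put $\lambda_k=\varepsilon_k/\delta u_{2k+2}$. Repeat this twice. Then $\delta A_{k+3}=0$, and the first coordinate of $\delta y_{k+3}$ is nonzero.

(c) *We make $\delta x$ zero.* Relabel again, so that $\delta A_k=0$ and $\delta u_{2k+1}\ne0$. From now on,

$$\delta y_{l+1}=\delta y_l+w_lA_{l+1}e_2.$$

The vectors $A_{k+1}e_2$ and $A_{k+2}e_2$ are $(\pm b,a)$, so they form a basis. Write $\delta y_k=-wA_{k+1}e_2-w'A_{k+2}e_2$ and take $w_k=w$. Then $\delta y_{k+1}$ either vanishes or has a nonzero first coordinate. In the second case take $w_{k+1}=w'$. In both cases $\delta y_{k+2}=0$, and hence $\delta x_{k+2}=0$.

Apply this procedure in turn to the current images of five basis vectors of $\mathcal S$. A variation that has become zero stays zero, so the product of the linearized maps vanishes. Finally, append several iterations whose new values $\xi_j$ ensure Equation (9) and

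$$\sum_{k=1}^N\frac{(-1)^k}{u_{2k}}\ne0\quad\text{in }\mathbb R(t).$$

Three new odd-indexed values and one new even-indexed value give enough freedom to do this with distinct nonzero nodes. The claim follows.

Write the last sum as $d\,t^m(1+O(t))$ with $d\ne0$, and choose $v_0=-\operatorname{sign}(d)\,t^{-m-2}$. Each $\varphi_j$ is then $\operatorname{sign}(d)\,t^{-m-2}$ plus an affine function of $t$. Thus, for every integer $M>m+2$,

$$\sum_{k=1}^N\frac{(-1)^k}{u_{2k}}\,\frac{d}{dt}\bigl(t^M\varphi_{2k}\bigr)=(M-m-2)\,|d|\,t^{M-3}(1+O(t)). \tag{13}$$

Denote by $S(t)\in\mathcal S$ the initial pair of this cycle.

*Step 4. One polynomial for all the cycles.* Let $M$ be a large multiple of four. Below, $c$ denotes exponents that may increase from line to line but **do not depend on $M$**. The constants in $O(\cdot)$, as $t\to0$, may depend on $M$.

Put $L=2M$ if $\alpha=1$, and $L=3M/4$ if $\alpha=0$. Hermite interpolation gives a function

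$$\psi(t,u)=u^L\sum_{j=0}^{6N-1}c_j(t)u^j,\qquad c_j\in\mathbb R(t),$$

that satisfies Equations (8) and (10) in the variable $u$. The prescribed data and the inverse of the confluent Vandermonde matrix are rational in $t$ and independent of $M$. Interpolating $\psi/u^L$, we therefore get $c_j=O(t^{-c})$ if $\alpha=1$, and $c_j=O(t^{-L-c})$ if $\alpha=0$. In both cases, $\psi$ and its partial derivatives up to order three are $O(t^{-c})$ when $u-\alpha=O(t)$.

Expand $t^M\psi=\sum c_{ij}t^iu^j$ in a Laurent series in $t$. Here $j\ge L$ and $i\ge M/4-c\ge2$. Define

$$g(u,v)=\sum_{i\le L}\sum_jc_{ij}v^iu^{j-i},\qquad F_0(u,v)=(u,\,v+g(u,v)).$$

Then $g$ is a polynomial divisible by $v^2$. Hence $F_0(x)=x$ and $F_0'(x)=E$ on the axis $v=0$. The omitted terms are $O(t^{L+1}|u|^L)$. So, for $u-\alpha=O(t)$,

$$g(u,tu)=t^M\psi(t,u)+O(t^{3M/2-c}), \tag{14}$$

and the same estimate holds for partial derivatives in $(t,u)$ up to order two.

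*Step 5. An invariant open set.* Let $F$ be any $C^1$ map such that

$$\|F(x)-F_0(x)\|+\|F'(x)-F_0'(x)\|\le\|x-\bar x\|^{3M} \tag{15}$$

in a fixed disc about $\bar x$. The estimates below are uniform in such $F$. Put

$$T_t=\begin{pmatrix}1&0\\t&t^M\end{pmatrix},\qquad x=T_t\tilde x,\qquad A=T_t\tilde AT_t^{-1}.$$

This substitution turns the method for $F$ into the method for $T_t^{-1}\circ F\circ T_t$. Moreover,

$$A_{12}=t^{-M}\tilde A_{12},\qquad \tau(A)=t+t^M\tau(\tilde A). \tag{16}$$

Thus $t=\tau(A)$ and $(\tilde x,\tilde A)\in\mathcal S$ are continuous coordinates on the open set where $A_{12}\ne0$ and $\tau(A)>0$. For small $t_0$, the conditions

$$0<t<t_0,\qquad \|(\tilde x,\tilde A)-S(t)\|<t^{M/4}$$

define a nonempty open set $\Omega_0\subset\mathbb R^2\times\mathbb R^{2\times2}$.

Start in $\Omega_0$ and perform $N$ iterations, keeping $T_t$ fixed. In these coordinates $F_0$ is

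$$(u,v)\mapsto\bigl(u,\;v+t^{-M}g(u,\hat tu)\bigr),\qquad \hat t=t+t^Mv/u.$$

Within distance $t^2$ of the points of the cycle, we have $\hat t=t+O(t^{M-c})$. By Equation (14), this map and its Jacobian differ there by $O(t^{M/2-c})$ from those of the model $G$ with $\psi=\psi(t,\cdot)$. Passing from $F_0$ to $F$ adds $O(t^{2M})$, by Equation (15).

Near the cycle, one iteration for $G$ has first and second derivatives $O(t^{-c})$. Also, the formulas in Equation (3) are polynomial in the iterates, function values and Jacobians, all of which are $O(t^{-c})$. Since $N$ does not depend on $M$, induction over the $N$ iterations gives two facts for large $M$:

- All iterates stay within $O(t^{M/4-c})$ of the cycle, and hence within distance $t^2$.
- They differ by $O(t^{M/2-c})$ from the iterates for $G$ with the same start.

By Step 3 and Taylor's formula, the iterates for $G$ return within $O(t^{-c}(t^{M/4})^2)$ of $S(t)$. Therefore

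$$\|(\tilde x_N,\tilde A_N)-S(t)\|=O(t^{M/2-c}). \tag{17}$$

We next compute the change in $\tau$. At the $k$th iterate, the transformed Jacobian of $F_0$ is lower triangular with diagonal $(1,1+\gamma_k)$, where $\gamma_k=g_v(x_k)$. We have $g_v(u,tu)=u^{-1}\partial_t[g(u,tu)]$. Since $\psi_u(t,u_{2k})=0$, we also have $\psi_t(t,u_{2k})=d\varphi_{2k}/dt$. Equation (14) now yields

$$\gamma_k=\frac1{u_{2k}}\frac{d}{dt}\bigl(t^M\varphi_{2k}\bigr)+O(t^{5M/4-c}).$$

Apply Equation (6), in which $h$, $q$ and $(\tilde A_k)_{12}$ equal $-1$, $2a$ and $\beta_k$ up to $O(t^{M/4-c})$. Including the error from Equation (15), we get

$$\tau(\tilde A_k)-\tau(\tilde A_{k-1})=-\frac{a\gamma_k}{\beta_k}+O(t^{5M/4-c}).$$

Sum over $k=1,\dots,N$ and use $\tau(\tilde A_0)=0$. By Equations (13) and (16), there is $C>0$ such that

$$\tau(\tilde A_N)=-Ct^{M-3}(1+O(t)),\qquad t^+:=\tau(A_N)=t-Ct^{2M-3}(1+O(t)). \tag{18}$$

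It follows that $T_{t^+}^{-1}T_t=E+O(t^{M-3})$ and $S(t^+)-S(t)=O(t^{2M-c})$. Hence Equation (17) remains true in the coordinates belonging to $t^+$, with $S(t^+)$ in place of $S(t)$. Fix $M$ large, and then $t_0$ small. The right side of Equation (17) is then below $(t^+)^{M/4}$, and $0<t^+<t$. So $N$ iterations map $\Omega_0$ into itself.

Put $\nu=2M-4$. By Equation (18), the parameter decreases to zero and

$$(t^+)^{-\nu}=t^{-\nu}+\nu C+O(t).$$

Thus $t\asymp k^{-1/\nu}$ during the period that contains iteration $k$. Since all $\xi_j$ are nonzero, both $\|x_k-\bar x\|$ and $\|y_k-\bar x\|$ are of exact order $t$. By Equation (16) and the boundedness of $\tilde A_k$, we have $\|A_k\|\asymp t^{-M}$, where $M=\nu/2+2$. This proves Equation (4) on $\Omega_0$ for every $F$ satisfying Equation (15).

*Step 6. The exact initial inverse.* Use the closed unit disc $U$ about $\bar x$ in Equation (15). Let $(x_k^*,A_k^*)$ be an orbit for $F_0$ that starts in $\Omega_0$. The matrix $A_0^*$ is invertible, because its determinant is close to $2a$. Choose distinct points $x_0,y_0$ outside $U$ and off the axis $v=0$. Put

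$$F(x)=F_0(x)+v^2\|x-\bar x\|^{4M}\Pi(x),$$

where $\Pi$ is a polynomial map chosen so that

$$F'(x_0)=(A_0^*)^{-1},\qquad A_0^*F(x_0)=x_0-y_0,\qquad A_0^*F(y_0)=y_0-x_1^*.$$

Such a $\Pi$ can be arbitrarily small in $C^1(U)$. Indeed, take a smooth map that vanishes on $U$ and has the required data at $x_0$ and $y_0$. Approximate it by a polynomial in $C^1$ on a large disc, and correct the data by interpolation.

For small $\Pi$, Equation (15) holds. The method started at $(x_0,F'(x_0)^{-1})$ gives $x_1=x_1^*$, and by continuity its $N$th pair is close to $(x_N^*,A_N^*)\in\Omega_0$. Let $\Omega$ be the preimage of $\Omega_0$ under $N$ iterations for $F$. This set is open and contains $(x_0,F'(x_0)^{-1})$, which proves (2) and (3).

Assertion (1) holds because $F-F_0$ is divisible by $v^2$. Finally, $3M+1\le2\nu<4M$, so every map in (4) satisfies Equation (15) in some disc about $\bar x$. Step 5 applies to it. $\square$

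The next result gives a condition that restores the cubic order. It also shows that two real equations are the fewest possible for the method of [6], apart from runs in which a correction vanishes exactly.

**Proposition 1.** *Let $s\ge3$, and let $x_k$ and $y_k$ in Equation (3) tend to a regular point $\bar x$. Suppose that either*

$$\liminf_{k\to\infty}\|E-A_kF'(x_k)\|<1, \tag{19}$$

*or $X=Y=\mathbb R$, $s=4$ and $A_kF(x_k)\ne0$ for all $k$. Then $F(\bar x)=0$, and $(x_k,A_k)$ tends to $(\bar x,F'(\bar x)^{-1})$ with order at least three.*

**Proof.** Put $H_k=E-A_kF'(x_k)$. Since $F'(x_k)^{-1}F'(x_{k+1})\to E$, we have

$$H_{k+1}=\bigl(H_k+(E-H_k)D_k\bigr)^s,\qquad \|D_k\|\to0. \tag{20}$$

Under Equation (19), this gives $H_k\to0$, and so $A_k\to F'(\bar x)^{-1}$. Then $A_kF(x_k)=x_k-y_k\to0$ implies $F(\bar x)=0$.

Define $r_k$ as in Section 1, with $p=\bar x$. Equation (3) gives in turn $\|y_k-p\|=O(r_k^2)$, $\|x_{k+1}-p\|=O(r_k^3)$ and $\|H_{k+1}\|=O(r_k^s)$. Hence $r_{k+1}=O(r_k^3)$.

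In the scalar case, suppose that Equation (19) fails. Note that $H_k\ge0$ for $k\ge1$. If $\limsup H_k>1$, then $H_k\to\infty$ by Equation (20). The mean value theorem then gives $|F(x_{k+1})/F(x_k)|\to\infty$, which contradicts the convergence of $x_k$. Thus $H_k\to1$, and so $A_k\to0$. But Equation (3) now gives $A_{k+1}/A_k\to4$, again a contradiction. $\square$

## 3. Examples

**Example 1.** *Large scale systems.* Let $Z$ be any real Banach space, for instance $\mathbb R^{n-2}$. With $F$ from Theorem 1, consider the map $(x,z)\mapsto(F(x),z)$ on $\mathbb R^2\times Z$. The exact initial inverse is block diagonal, and Equation (3) preserves this form. The component $z$ vanishes after the first correction. Hence, with the exact initial inverse, slow and false convergence occur for open sets of starting points in every dimension $n\ge2$.

**Example 2.** *The stopping rule.* The experiments in [6] stop when $\|x_{k+1}-x_k\|\le10^{-10}$. Take $\alpha=1$ in Theorem 1. For every start in $\Omega$, this test is met at all large $k$, although $\|F(x_k)\|\to1$. The Jacobians give no warning, since $F'(x_k)\to E$. One Newton step maps $\bar x$ to $p$, so Newton's method started from any sufficiently late $x_k$ converges to $p$ at least quadratically.

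**Example 3.** *The constant in Equation (19) is sharp.* Let $s=4$ and $F(x)=x+x^2$ on $\mathbb C=\mathbb R^2$. Take $A$ complex and put $H=1-AF'(x)$. For $H$ near the unit circle, one iteration gives

$$\begin{aligned}
x^+&=H^2x+H(1-H)(3-H)x^2+O(|x|^3),\\
H^+&=H^4+8H^3(1-H)(1-H^2)x+O(|x|^2).
\end{aligned}$$

Therefore $I=x^3/H^2$ satisfies

$$I^+/I=1-H^{-1}(7-4H-19H^2+16H^3)\,x+O(|x|^2). \tag{21}$$

Let $\omega=2\pi/5$ and $\zeta=e^{\mathrm i\omega}$. The point $(x,H)=(0,\zeta)$ is fixed by two iterations, with complex multipliers $1$ and $16$. The center manifold theorem [12] gives a locally invariant $C^2$ surface tangent to the eigenspace of the multiplier $1$. This surface is a graph $H=\zeta+O(|x|)$.

On it, two iterations change $x$, and hence $H$, by $O(|x|^2)$. Applying Equation (21) twice, we find that they act by

$$x\mapsto x-\sigma x^2+O(|x|^3),\qquad 3\sigma=\zeta(14\cos2\omega+24\cos\omega-38)\ne0.$$

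They thus add $1+O(|x|)$ to $1/(\sigma x)$. If $\sigma x_0$ is small and positive, it follows that $|x_k|\asymp1/k$, $y_k\to0$ and $|H_k|\to1$. So equality cannot be allowed in Equation (19), even for a quadratic system with bounded $A_k$. No open set of initial pairs is claimed in this example.

## 4. Conclusions

The hypothesis on the initial operator in the cubic convergence theorems of [5,6] cannot be replaced by convergence of the iterates, even outside a null set. For planar polynomial systems, both methods can converge from open sets with an arbitrarily small power rate, and the limit need not be a solution. The residual condition in Equation (19) excludes both effects, and its constant is optimal.

The open sets we construct are thin, and we make no claim about floating-point computation. The least possible degree of $F$ in Theorem 1 is not determined. The proof uses the second correction in Equation (3), so it leaves the question open for Ulm's one-step method.

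## References

1. Ulm, S. On iterative methods with successive approximation of the inverse operator. *Izv. Akad. Nauk Est. SSR Fiz. Mat.* **1967**, *16*, 403–411. (In Russian)
2. Hald, O.H. On a Newton–Moser type method. *Numer. Math.* **1975**, *23*, 411–425.
3. Ezquerro, J.A.; Hernández, M.A. The Ulm method under mild differentiability conditions. *Numer. Math.* **2008**, *109*, 193–207.
4. Argyros, I.K.; George, S. Extending the applicability of an Ulm-Newton-like method under generalized conditions in a Banach space. *Trans. A. Razmadze Math. Inst.* **2020**, *174*, 15–22.
5. Ezquerro, J.A.; Hernández, M.A. An Ulm-type method with R-order of convergence three. *Nonlinear Anal. Real World Appl.* **2012**, *13*, 14–26.
6. Argyros, I.K.; Shakhno, S.; Yarmola, H. Method of third-order convergence with approximation of inverse operator for large scale systems. *Symmetry* **2020**, *12*, 978.
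7. Mascarenhas, W.F. Newton's iterates can converge to non-stationary points. *Math. Program.* **2008**, *112*, 327–334.
8. Dai, Y.-H. A perfect example for the BFGS method. *Math. Program.* **2013**, *138*, 501–530.
9. Liu, B.; Li, C.; Wen, Z. The minimum Q-order of BFGS with exact line search is one. *arXiv* **2026**, arXiv:2609.00596.
10. Ott, E.; Grebogi, C.; Yorke, J.A. Controlling chaos. *Phys. Rev. Lett.* **1990**, *64*, 1196–1199.
11. Aeyels, D.; Willems, J.L. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica* **1992**, *28*, 1159–1168.
12. Shub, M. *Global Stability of Dynamical Systems*; Springer: New York, NY, USA, 1987.
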